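# On the Complexity of Minimizing Parametric Minimax-Functions and the Optimality of their Regularization

Claude

*Autonomous unpublished manuscript*

Let $f$ be the value of a smooth convex-concave game with compact strategy sets, depending on a parameter $x\in\mathbb R^n$. We ask how many evaluations of the payoff and its gradient a randomized method needs in order to find a Goldstein $(\delta,\eta)$-stationary point of $f$.

For fixed bounds on the data, Tikhonov regularization with random shifts needs $O(\sqrt n\,\delta^{-2}\eta^{-3})$ rounds of parallel evaluations, up to a logarithm. We prove a lower estimate of the same order, also in the Lipschitz constants, the size of the strategy sets and the initial gap. It holds in an explicit parameter range, for large $n$, strategy spaces of dimension at least $n^{3/2}$, at most $n$ evaluations per round, and a sufficiently large joint smoothness constant independent of $n$. It remains true if $f$ itself is smooth.

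On the other hand, if one strategy space has dimension $m$, then $O(m^3\log 2m)$ evaluations suffice for fixed accuracy and fixed bounds on the data, whatever the other two dimensions are. Hence, for normalized data and fixed small accuracy, the complexity lies between two powers of the smallest of the three dimensions.

*Keywords:* parametric minimax problems, regularization, non-differentiable optimization, Goldstein stationarity, oracle complexity

*2020 Mathematics Subject Classification:* 90C60, 90C47, 90C31, 49J52

## 1. Introduction

We consider the problem

$$f(x)\to\min,\quad x\in\mathbf X=\mathbb R^n, \tag{1.1}$$

for a *parametric minimax-function*

$$f(x):=\min_{y\in\mathcal Y}\max_{z\in\mathcal Z}F(x,y,z). \tag{1.2}$$

Here $\mathcal Y,\mathcal Z$ are compact convex sets in Euclidean spaces $\mathbf Y,\mathbf Z$, and $F$ is smooth, convex in $y$ and concave in $z$. If $F$ is a Lagrange function, then (1.2) describes a *generalized max-function*, the optimal value of a parametric concave program with bounded multipliers.

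Levitin and Tichatschke [15] proposed to treat (1.1) by the ordinary differential calculus, after replacing $f$ by

$$f_\varepsilon(x):=\min_{y\in\mathcal Y}\max_{z\in\mathcal Z}\{F(x,y,z)+\varepsilon\|y\|^2-\varepsilon\|z\|^2\}. \tag{1.3}$$

They proved that $f_\varepsilon$ is differentiable and $O(\varepsilon)$-close to $f$. They also discussed how the sizes of $\dim\mathbf X$ and $\dim\mathbf Y$ should influence the choice of an approach.

Their estimates control global minima. A local method finds stationary points, and those of $f_\varepsilon$ may be unrelated to $f$. For $F=x(y+z)$ and $\mathcal Y=\mathcal Z=[0,1]$ we have $f(x)=x$, but $f_\varepsilon'(0)=0$ for every $\varepsilon>0$. So what does a stationary point of $f$ itself cost, which dimensions enter this cost, and can any method do better than regularization?

We use the $(\delta,\eta)$-stationarity of Goldstein [9], recalled in Section 2. Let $G$ be a Lipschitz constant and $\Delta$ the initial gap. If exact subgradients of $f$ are available, about $\Delta G^2\delta^{-1}\eta^{-3}$ of them suffice in every dimension [23], [6], [5]. Kornowski [11] showed that this order is optimal. Deterministic methods need exponentially many [7], [12].

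For (1.2), however, only $F$ can be evaluated, and the game is never solved exactly. Dimension-free estimates are known if the variable $y$ is absent [16]. For differences of max-functions they are known for a weaker notion of criticality [10]. The scale $n^{-1/2}$ occurs in lower estimates for black-box smoothing [13] and for convex minimization with adversarially perturbed values [20]. Neither result concerns a smooth game with exact information.

Let $L$ be the smoothness constant of the game for fixed $x$, $H$ that of $F$ in all variables, and $D$ the radius of the strategy sets. Put

$$m:=\min\{\dim\mathbf Y,\dim\mathbf Z\},\qquad \mathcal R:=\frac{\Delta\,G\,L D^2\sqrt n}{\delta^2\eta^3},$$

and consider, with a small absolute constant $c_*>0$, the range

$$\eta\le c_*G,\qquad G\delta\le\Delta\le G^2\delta/\eta . \tag{1.4}$$

It contains, for instance, $G=\Delta=1$ with all small $\delta=\eta$. We prove the following.

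- In the range (1.4) and for large $n$, regularization with random shifts finds a stationary point in $O(\mathcal R\log(2+HD/\eta))$ rounds of $O(G^2/\eta^2)$ simultaneous evaluations (Theorem 3.1).
- In the same range, for large $n$, $m\ge n^{3/2}$ and $H$ above a threshold independent of $n$, every method with at most $n$ evaluations per round needs $\Omega(\mathcal R/\sqrt{\log n})$ rounds (Theorem 6.2).
- For any fixed constants and accuracies, $O(m^3\log 2m)$ evaluations suffice, independently of the other two dimensions (Theorem 4.2).

Non-smoothness of $f$ is not the cause of the lower estimate. The factor $\sqrt{n/\log n}$ persists even when $f$ is linear on the unit ball and is to be minimized there (Corollary 5.4).

Section 2 contains the assumptions and some known facts. Sections 3 and 4 give the two upper estimates. In Section 5 smooth functions are represented as values of games which disclose them slowly. Section 6 derives the lower estimate and its consequences.

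## 2. Standing assumptions and preliminary results

We write $w=(y,z)$ and $\mathcal W=\mathcal Y\times\mathcal Z$, and denote by $\Pi_V$ the orthogonal projection onto a subspace $V$. The letters $c,C$ stand for positive absolute constants which may change from line to line.

**Assumption 2.1.** The sets $\mathcal Y,\mathcal Z$ are non-empty, compact and convex, and lie in the balls of radius $D$ about the origin. The function $F$ is continuously differentiable, and $F(x,\cdot,\cdot)$ is convex-concave on $\mathcal W$ for every $x$. On $\mathbf X\times\mathcal W$ we have $\|\nabla_xF\|\le G$, the maps $\nabla_wF(x,\cdot)$ are $L$-Lipschitz, and $\nabla F$ is $H$-Lipschitz. Finally, $f(0)-\inf f\le\Delta$.

Then $f$ is $G$-Lipschitz. With the Clarke subdifferential $\partial f$, put

$$\partial_\delta f(x):=\operatorname{conv}\bigcup_{\|x'-x\|\le\delta}\partial f(x').$$

A point $x$ is *$(\delta,\eta)$-stationary* if $\operatorname{dist}(0,\partial_\delta f(x))\le\eta$. We always suppose $\eta\le G$. If $x$ is not $(\delta,\eta)$-stationary, separation gives a unit vector $e$ such that

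$$f(x'+te)\le f(x')-\eta t\quad\text{whenever } t\ge0 \text{ and } x',\,x'+te \text{ are within } \delta \text{ of } x. \tag{2.1}$$

A *method* knows the constants and the sets $\mathcal Y,\mathcal Z$, and it may use randomization. In each *round* it selects finitely many points of $\mathbf X\times\mathcal W$ and then receives $F$ and $\nabla F$ at them. Each point counts as one *call*. Other computations, including projections, are not counted. The method is *successful* if, for every admissible $F$, its output is $(\delta,\eta)$-stationary with probability at least $2/3$.

**Proposition 2.2.** *The function $f_\varepsilon$ is continuously differentiable and $|f_\varepsilon-f|\le\varepsilon D^2$. A vector of norm at most $G$ within distance $\mu$ of $\nabla f_\varepsilon(x)$ can be computed deterministically with $C(1+L/\varepsilon)\log(2+HD/\mu)$ calls.*

**Proof.** Theorem 4.4 and Corollary 4.7 of [15] give the first statement and the formula $\nabla f_\varepsilon(x)=\nabla_xF(x,w_\varepsilon)$, where $w_\varepsilon$ is the saddle point in (1.3). The operator $(\nabla_yF,-\nabla_zF)+2\varepsilon w$ is $2\varepsilon$-strongly monotone and $(L+2\varepsilon)$-Lipschitz. Hence each step of the extragradient method multiplies the distance to $w_\varepsilon$ by at most $1-c\varepsilon/(L+\varepsilon)$ (see [21]). Return $\nabla_xF$ at the last iterate. □

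For a Lipschitz function $h$, a subspace $V\subset\mathbf X$ and $r>0$, let $h^{V,r}(x):=\mathbb E\,h(x+\xi)$, with $\xi$ uniform in the ball of radius $r$ in $V$. By $\nabla_V$ we denote the gradient along $V$.

**Proposition 2.3.** *Let $\dim V\le k$. Then $|f^{V,r}-f|\le Gr$, the map $\nabla_Vf^{V,r}$ is $G\sqrt k/r$-Lipschitz, and*

$$\|\nabla_Vf^{V,r}(x)-\mathbb E\,\Pi_V\nabla f_\varepsilon(x+\xi)\|\le\varepsilon D^2\sqrt k/r. \tag{2.2}$$

*Moreover, $\nabla f^{\mathbf X,r}(x)\in\partial_rf(x)$.*

**Proof.** By the divergence theorem,

$$\nabla_Vh^{V,r}(x)=r^{-1}(\dim V)\,\mathbb E[h(x+r\omega)\omega],$$

with $\omega$ uniform on the unit sphere of $V$. Since $\mathbb E|\langle\omega,e\rangle|\le(\dim V)^{-1/2}$ for unit vectors $e$, this gradient has norm at most $\sqrt k\sup|h|/r$. Apply this to $h=f-f_\varepsilon$ and to $h=f(\cdot+v)-f$. The bound $Gr$ is clear, and the last statement follows from $\nabla f^{\mathbf X,r}(x)=\mathbb E\nabla f(x+\xi)$. □

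We also use two classical estimates.

- For fixed $x$, a point $z\in\mathcal Z$ with $\min_yF(x,y,z)\ge f(x)-\kappa$ can be found with $C(1+HD^2/\kappa)$ calls [18].
- A convex function with $H$-Lipschitz gradient can be minimized to accuracy $\kappa$ over a known compact convex set of diameter at most $2D$ with $C(1+D\sqrt{H/\kappa})$ calls [19].

## 3. Regularization with random shifts and estimates in terms of dim X

Estimate (2.2) suggests $\varepsilon\approx\delta\eta/(D^2\sqrt n)$. Using this value in every step would lose a factor $G/\eta$. We therefore use it only rarely, following the multilevel idea [8], [1]. The outer iteration is that of [5].

**Theorem 3.1.** *Under Assumption 2.1 there is a successful method with at most*

$$C\,\frac{(\Delta+G\delta)G^2}{\delta\eta^3}\Big(1+\frac{LD^2\sqrt n}{G\delta}\Big)\log\Big(2+\frac{HD}{\eta}\Big) \tag{3.1}$$

*rounds and at most $C(G/\eta)^2$ calls per round. Its total number of calls is at most $G/\eta$ times (3.1).*

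**Proof.** Put $r=\delta/2$, $h=f^{\mathbf X,r}$ and $J=\lceil\log_2(200G/\eta)\rceil$. Let $T_0$ be the product of the last two factors in (3.1).

*The gradient estimate.* For $0\le\ell\le J$ let $\varepsilon_\ell=2^{-\ell}Gr/(D^2\sqrt n)$. Let $g_\ell$ be the mean of $4^\ell$ independent samples of $\nabla f_{\varepsilon_\ell}(x+\xi)$, each computed to accuracy $2^{-J}G$. This takes $C2^\ell T_0$ rounds of $4^\ell$ calls. By (2.2),

$$\|\mathbb Eg_\ell-\nabla h(x)\|\le2^{1-\ell}G,\qquad \mathbb E\|g_\ell-\nabla h(x)\|^2\le5\cdot4^{-\ell}G^2 .$$

Let $B_\ell$ be Bernoulli variables with means $p_\ell=4^{-\ell}\min\{\ell,J+1-\ell\}^2$, and let $g'_\ell$ be copies of $g_\ell$, all independent. Put

$$g(x):=g_0+\sum_{\ell=1}^J\frac{B_\ell}{p_\ell}(g_\ell-g'_{\ell-1}),$$

where a term is computed only if $B_\ell=1$. Then $\mathbb Eg=\mathbb Eg_J$, so the bias is at most $\beta:=\eta/100$. Since $\sum4^{-\ell}/p_\ell\le C$, we have $\mathbb E\|g\|^2\le\bar G^2$ with $\bar G=CG$. Since $\sum2^\ell p_\ell\le C$ and $\sum8^\ell p_\ell\le C2^J$, the expected cost of $g$ is at most $CT_0$ rounds and $C2^JT_0$ calls.

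*The iteration.* An epoch starts at a point $x_0$ with $d_1=0$ and has $M=\lceil(100\bar G/\eta)^2\rceil$ steps. In step $t$ put $x_t=x_{t-1}+d_t$, choose $\tilde x_t$ uniformly on $[x_{t-1},x_t]$, and compute $g^t=g(\tilde x_t)$. Let $d_{t+1}$ be the projection of $d_t-rM^{-3/2}\bar G^{-1}g^t$ onto the ball of radius $r/M$.

Telescoping $\|d_t-d\|^2$ for $d=-(r/M)\sum g^t/\|\sum g^t\|$ gives

$$\mathbb E\sum_t\langle g^t,d_t\rangle\le-\frac rM\,\mathbb E\Big\|\sum_tg^t\Big\|+\frac{r\bar G}{\sqrt M}.$$

Further, $\mathbb E[h(x_t)-h(x_{t-1})]=\mathbb E\langle\nabla h(\tilde x_t),d_t\rangle$. Orthogonality of martingale differences gives $\mathbb E\|\sum(g^t-\nabla h(\tilde x_t))\|\le M\beta+\bar G\sqrt M$. All $\nabla h(\tilde x_t)$ lie in $\partial_\delta f(x_0)$. Therefore

$$\mathbb E\operatorname{dist}(0,\partial_\delta f(x_0))\le r^{-1}\mathbb E[h(x_0)-h(x_M)]+2\beta+2\bar G/\sqrt M .$$

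Run $\lceil100(\Delta+Gr)/(r\eta)\rceil$ consecutive epochs from the origin, and return the starting point of a uniformly chosen epoch. Since $h(0)-\inf h\le\Delta+Gr$, the expected distance is at most $\eta/20$. Abort if the rounds or the calls exceed ten times the bounds on their expectations. By Markov's inequality the probability of failure is at most $1/20+2/10<1/3$. □

## 4. Estimates in terms of dim Y and dim Z

If one player has few variables, the shifts can be confined to a small subspace, which is learned during the computation. The reason is that $\nabla_xF$ is almost affine on the set of almost best responses of this player.

**Proposition 4.1.** *Let $\dim\mathbf Y=m$, $\mu>0$, $\kappa=\mu^2/(1600m^2H)$ and $0<t\le\min\{\kappa/G,\mu/H\}$. For every $x$ one can compute a subspace $V_x\subset\mathbf X$ of dimension at most $m+1$ such that*

$$f(x+te)\ge f(x)-t\,(3\mu+G\|\Pi_{V_x}e\|)\qquad\text{for all }\|e\|\le1. \tag{4.1}$$

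*The number of calls is at most*

$$C\big[HD^2/(\mu t)+m^2(1+mHD/\mu)\log(2+mHD/\mu)\big].$$

**Proof.** Compute $z$ such that $\phi:=F(x,\cdot,z)$ satisfies $\min_{\mathcal Y}\phi\ge f(x)-\mu t/2$, and compute $y_0$ with $\phi(y_0)\le\min\phi+\kappa$. Put

$$q(y)=\nabla_xF(x,y,z),\qquad K_i=\{y\in\mathcal Y:\phi(y)\le\phi(y_0)+i\kappa\}\quad(i=1,2).$$

Let $\bar y=\sum\lambda_jy_j$ be a convex combination of points of $K_2$. For a unit vector $e$ and $s>0$, convexity of $F(x+se,\cdot,z)$ and Taylor's formula give

$$s\Big\langle q(\bar y)-\sum\lambda_jq(y_j),e\Big\rangle\le3\kappa+Hs^2 .$$

With $s=\sqrt{\kappa/H}$ we obtain

$$\Big\|q(\bar y)-\sum\lambda_jq(y_j)\Big\|\le4\sqrt{\kappa H}=\frac{\mu}{10m}. \tag{4.2}$$

Next we use the exchange procedure for barycentric spanners [2]. Start with an orthogonal basis $b_1,\dots,b_m$ of $\mathbf Y$ whose vectors have length $\mu/(2mH)$. Let $\lambda_j(y)$ be the coordinates of $y-y_0$ in the current basis. For each $j$ and each sign, minimize $\phi$ to accuracy $\kappa$ over $\{y\in\mathcal Y:\pm\lambda_j(y)\ge2\}$, if this set is non-empty. If the result $y_j$ lies in $K_2$, replace $b_j$ by $y_j-y_0$ and repeat the tests.

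Each exchange at least doubles $|\det(b_1,\dots,b_m)|$. Hence there are at most $Cm\log(2+mHD/\mu)$ exchanges, which gives the stated cost. At the end, $|\lambda_j|<2$ on $K_1$ for all $j$.

Consequently every $y\in K_1$ has the form $y=\sum\lambda_jy_j+y'$, where the sum extends over $j=0$ and the exchanged indices, and

$$\sum\lambda_j=1,\qquad\sum|\lambda_j|\le5m,\qquad\|y'\|\le\mu/H .$$

Put $\lambda=\sum\lambda_j^+=1+\sum\lambda_j^-$. The convex combinations $(y+\sum\lambda_j^-y_j)/\lambda$ and $\sum\lambda_j^+y_j/\lambda$ differ by $y'/\lambda$. Applying (4.2) to both, we get

$$\Big\|q(y)-\sum\lambda_jq(y_j)\Big\|\le\frac{2\lambda\mu}{10m}+\mu\le2\mu .$$

Let $V_x$ be the span of these $q(y_j)$. For $y\in K_1$ it follows that

$$F(x+te,y,z)\ge\min\phi-t(2\mu+G\|\Pi_{V_x}e\|)-Ht^2/2 .$$

For $y\in\mathcal Y\setminus K_1$ we have $F(x+te,y,z)\ge\phi(y)-Gt\ge\min\phi$. Since $f(x+te)\ge\min_yF(x+te,y,z)$, this proves (4.1). □

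**Theorem 4.2.** *Let Assumption 2.1 hold, and put $m=\min\{\dim\mathbf Y,\dim\mathbf Z\}\ge1$ and $\Lambda=\max\{2,G,L,H,D,\Delta,1/\delta,1/\eta\}$. There is a successful method with at most $\Lambda^Cm^3\log 2m$ calls.*

**Proof.** Enlarging the constants and reducing the tolerances, we may suppose that all seven quantities equal $\Lambda$. Let first $m=\dim\mathbf Y$. Put

$$\mu=\frac\eta{20},\quad E=\Big\lceil\frac{32\Delta}{\delta\eta}\Big\rceil+1,\quad J=\Big\lceil\frac{24EG^2}{\eta^2}\Big\rceil,\quad k=J(m+1),\quad r=\frac{\delta\eta}{128GJ},\quad\ell=\frac{\mu r}{G\sqrt k},$$

and use Proposition 4.1 with $t=\min\{\ell,\kappa/G,\mu/H\}$.

*The method.* An epoch with centre $x$ starts with $x'=x$ and $V=\{0\}$. The first centre is the origin. In each step we compute an estimate $g\in V$ of $\nabla_Vf^{V,r}(x')$.

- If $\|g\|>\eta/4$, replace $x'$ by $x'-\ell g/\|g\|$.
- Otherwise draw $x''$ uniformly from the ball of radius $r$ about $x'$ in $x'+V$, and replace $V$ by $V+V_{x''}$.

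When the moves of the epoch reach total length $\delta/2$, a new epoch starts with centre $x'$. If $J$ enlargements of $V$ occur before that, the method returns the centre $x$. It stops in any case after $E$ epochs.

*The cost.* There are at most $Z=\lceil E(J+\delta/\ell+1)\rceil\le\Lambda^C\sqrt m$ estimates. For each of them take $\varepsilon=\mu r/(3D^2\sqrt k)$ in (2.2), and average $\lceil54ZG^2/\mu^2\rceil$ samples computed to accuracy $\mu/3$. By Chebyshev's inequality, all estimates have error at most $\mu$ with probability at least $5/6$. Together they cost $\Lambda^Cm^{3/2}$ calls. The at most $EJ$ enlargements cost $\Lambda^Cm^3\log2m$ calls.

*Correctness.* For the analysis, stop the process at the first estimate with error exceeding $\mu$. Each move reduces $f^{V,r}$ by at least $\ell(\eta/4-3\mu/2)\ge\ell\eta/8$. A completed epoch thus reduces $f$ by at least $\delta\eta/16-2(J+1)Gr\ge\delta\eta/32$. So fewer than $E$ epochs are completed.

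Consider an epoch whose centre is not stationary, and fix $e$ as in (2.1). At an enlargement write $e=e_1+e_2$ with $e_1\in V$ and $e_2\perp V$. By (2.1) and (4.1),

$$-\eta t\ge f(x''+te_2)-f(x''-te_1)\ge f(x'')-f(x''-te_1)-t(3\mu+G\|\Pi_{V_{x''}}e_2\|).$$

The conditional mean of $f(x'')-f(x''-te_1)$ is

$$f^{V,r}(x')-f^{V,r}(x'-te_1)\ge-t(\eta/4+3\mu/2).$$

Hence $\mathbb E\|\Pi_{V_{x''}}e_2\|\ge\eta/(2G)$.

The enlargement increases $\|\Pi_Ve\|^2$ by at least $\|\Pi_{V_{x''}}e_2\|^2$, and so by at least $\eta^2/(4G^2)$ in conditional mean. Since $\|\Pi_Ve\|^2\le1$, the expected number of enlargements in this epoch is at most $4G^2/\eta^2$. Its centre is therefore returned with probability at most $1/(6E)$. The total probability of failure is at most $1/3$.

If $m=\dim\mathbf Z$, apply Proposition 4.1 to $-F$ with the players exchanged. This gives (4.1) for $-f$. The argument above then applies with the segment from $x''-te_2$ to $x''+te_1$. □

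**Remark 4.3.** Consider a generalized max-function with $m$ constraints, whose multipliers can be confined to a fixed ball and whose Lagrange function satisfies Assumption 2.1. Theorem 4.2 gives a cost polynomial in $m$ and independent of the numbers of parameters and variables. Neither the primal nor the dual solution has to be unique.

## 5. Representation of smooth functions as parametric minimax-functions

We first construct a game whose value is exactly linear in a scalar parameter $\zeta$, although small values of $\zeta$ have no visible effect until $T$ groups of variables have been found in turn. Sequential couplings, flat zones and random rotations are familiar from [17], [22], [4], and hiding a direction in a thin slab from [20]. The exact value is obtained by subtracting two mirror images of one game.

Fix an odd $C^\infty$ function $\theta$ with $\theta(t)=t$ for $|t|\le1$ and $\theta(t)=0$ for $|t|\ge2$. Fix an even convex $C^\infty$ function $P$ which vanishes on $[-\frac12,\frac12]$, satisfies $P''\ge(\sup|\theta|)\,|\theta''|$, and has constant slope $c_0\ge1$ on $[3,\infty)$. Write $\theta_\tau(t)=\tau\theta(t/\tau)$ and $P_\tau(t)=\tau^2P(t/\tau)$.

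For an integer $T\ge2$ put $\tau=1/T$, $\rho=T^{-3/2}$ and

$$B(d,v)=dv-\theta_\rho(d)\theta_\rho(v)+P_\rho(d)-P_\rho(v),$$

$$\Theta(\zeta,t)=\zeta t-\theta_\tau(\zeta)[\theta_\tau(t+1)+\theta_\tau(t-1)]+P_\tau(t+1)+P_\tau(t-1)+P_4(t),$$

$$g(\zeta,p)=\Theta(\zeta,p-1)+\zeta+c_0\tau p-P_\tau(2).$$

The second derivatives of these functions are bounded by $C$. By the choice of $P$, the function $B$ is convex-concave and $g$ is convex in $p$. Substitution shows that

$$B=0\ \text{ for }|d|,|v|\le\rho/2,\qquad g=0\ \text{ for }|\zeta|,|p|\le\tau/2,\qquad\Theta(-\zeta,-t)=\Theta(\zeta,t). \tag{5.1}$$

For $\omega=(u_0,\dots,u_{T-1},p,v_1,\dots,v_T)$ put $u_T:=p/\sqrt T$ and

$$W(\zeta,b;\omega)=g(\zeta,p)+\sum_{j=1}^TB(u_j-u_{j-1},v_j)-c_0bT^{-1/2}u_0,$$

$$\Gamma(\zeta,b;\omega,\omega')=W(\zeta,b;\omega)-W(-\zeta,b;\omega').$$

Then $\Gamma$ is convex in the $2T+1$ variables $(u,p,v')$ and concave in the $2T+1$ variables $(v,u',p')$. Variables with index $j$ are said to have *level* $j$, and $p,p'$ have level $T$.

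For $0\le j<T$, let $\Gamma^j$ arise from $\Gamma$ by deleting both terms $g$ and all terms $B$ with index greater than $j$. It depends only on $b$ and the levels $0,\dots,j$.

**Proposition 5.1.** *There are absolute constants $C_1,C_2$ with the following properties.*

(i) *Let $b=1$ and $|\zeta|\le1$, or let $\zeta=0$ and $0\le b\le1$. Then $\Gamma(\zeta,b;\cdot)$ has a global saddle point of norm at most $C_1$, with value $2\zeta$. For $\zeta=b=0$ the origin is a saddle point.*

(ii) *The Hessian of $\Gamma$ in all variables has norm at most $C_2$. For $\|(\omega,\omega')\|\le2C_1$ we have $|\partial_\zeta\Gamma|\le C$ and $|\partial_b\Gamma|\le CT^{-1/2}$.*

(iii) *If $|\zeta|<\tau/2$ and all variables of level at least $j$ have modulus less than $\rho/4$, then $\Gamma=\Gamma^j$ near this point.*

**Proof.** In the variables $p$, $d_j=u_j-u_{j-1}$ and $v_j$, the function $W$ separates:

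$$W=[g(\zeta,p)-c_0\tau bp]+\sum_{j=1}^T[B(d_j,v_j)+c_0bT^{-1/2}d_j].$$

The gradient of $B(d,v)-dv$ is bounded by $C\rho$. By Brouwer's theorem, each summand has a critical point with $|d_j|\le C\rho$ and $|v_j|\le CT^{-1/2}$. This is a global saddle point, and its value does not depend on $\zeta$.

Because of the term $P_4$, the first bracket attains its minimum at some $|p|\le13$. Then $|u_j|\le13T^{-1/2}+CT\rho\le CT^{-1/2}$, so the saddle point of $W$ has bounded norm.

For $b=1$ the minimum of the first bracket is $\zeta+\min_t\Theta(\zeta,t)-P_\tau(2)$, and the middle term is even in $\zeta$ by (5.1). Hence $\Gamma$ has value $2\zeta$. For $\zeta=0$ the values of the two copies cancel. For $\zeta=b=0$ the origin is a critical point. This proves (i).

Statement (ii) follows by differentiation, since each variable enters a bounded number of terms. Statement (iii) follows from (5.1). □

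For $s\in\mathbb R^N$ write $s_{\le i}=(s_1,\dots,s_i,0,\dots,0)$ and $s_{<i}=s_{\le i-1}$. A $C^\infty$ function $\Phi$ on $\mathbb R^N$ with bounded Hessian is a *chain of width $a_0$* if, for every $i$,

$$\Phi(s)=\Phi(s_{\le i})\quad\text{whenever }|s_j|\le a_0\text{ for all }j\ge i .$$

This is the robust zero-chain property of [4].

Fix such a chain with $\|\nabla\Phi\|\le G_0$, a number $R\ge4$, and $0<a\le c\min\{a_0,N^{-1/2},1/G_0\}$ with a sufficiently small $c\le1/8$. In this section "large $n$" refers to these data. We suppose $m\ge n^{3/2}$, let $\mathcal Y,\mathcal Z$ be the balls of radius $C_1$, and put

$$T=\big\lfloor c_1G_0^{-1}\sqrt{n/\log n}\big\rfloor, \tag{5.2}$$

with an absolute constant $c_1$ fixed in the proof of Theorem 5.3.

Choose independent, uniformly distributed orthonormal systems: $e_1,\dots,e_N$ in $\mathbf X$, and $N(2T+1)$ vectors in each of $\mathbf Y$ and $\mathbf Z$. The coordinates of $(y,z)$ in the latter systems form $N$ groups $w^1,\dots,w^N$ of arguments for $\Gamma$, the convex variables being taken from $y$. Put $s_i=\langle e_i,x\rangle$ and $x_\perp=x-\sum s_ie_i$.

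Let $\chi$ be a non-increasing $C^\infty$ function, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\pi(t)=\int_0^t(1-\chi)$ and

$$q(t)=t^2\big(1-\chi(|t|/a)\big),\qquad t_i=\sum_{j\ge i}q(s_j),\qquad r=(\|x\|^2-t_1)^{1/2},$$

$$h_i=\chi(t_i/a^2)\,[\Phi(s_{\le i})-\Phi(s_{<i})],\qquad b_i=\chi\big(t_i/(2a^2)\big)\big[1-\chi\big(|s_{i-1}|/(4a)\big)\big].$$

The last bracket is omitted for $i=1$. Finally, with $x^\flat=\chi(\|x\|/R)\,x$, define

$$F_0(x,w)=\Phi(s)-\sum_ih_i+G_0\pi(r)+\sum_i\Gamma\big(\tfrac12\chi(r/8)h_i,\ b_i;\ w^i\big),$$

$$F(x,w)=F_0(x^\flat,w)+\Omega(x),\qquad\Omega(x)=\tfrac14C_3G_0R\,\pi(4\|x\|/R). \tag{5.3}$$

The absolute constant $C_3$ is fixed in the next proposition.

**Proposition 5.2.** *For large $n$, the function (5.3) is convex-concave in $w$, and its value is $f(x)=f_0(x^\flat)+\Omega(x)$, where*

$$f_0=\Phi(s)-\big(1-\chi(r/8)\big)\sum_ih_i+G_0\pi(r),\qquad\Big|\sum_ih_i\Big|\le2aG_0. \tag{5.4}$$

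*For suitable absolute constants $C_3,C_4$, the function $f_0(x^\flat)$ is $(C_3-1)G_0$-Lipschitz, and $F$ satisfies the derivative bounds of Assumption 2.1 with $G=C_4G_0$, $L=C_2$ and some $H$ independent of $n$.*

**Proof.** If $t_i\le4a^2$, then $|s_j|\le2a$ for all $j\ge i$. On the support of $b_i$ this holds, and also $|s_{i-1}|\ge4a$ if $i\ge2$. So the supports of the $b_i$ are disjoint.

If $h_i\ne0$, then $t_i\le2a^2$, and for $i\ge2$ the chain property forces $|s_{i-1}|>8a$. Hence $b_i=1$ wherever $h_i\neq0$. Also $|h_i|\le2aG_0$.

Thus Proposition 5.1 (i) applies to each term $\Gamma$, and all but at most one of them have $\zeta=b=0$. Their saddle points combine into a saddle point in $\mathcal W$. This proves (5.4).

Since $q\ge0$ and $|q''|\le C$, we have $q'^2\le Cq$, and therefore $\|\nabla t_i\|\le C\sqrt{t_i}$. It follows that $\|\nabla h_i\|\le CG_0$ and $\|\nabla b_i\|\le C/a$. Further,

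$$\|x_\perp\|\le r\le\|x_\perp\|+2a\sqrt N,\qquad\|\nabla(r^2)-2x_\perp\|\le Ca\sqrt N. \tag{5.5}$$

So the first and second derivatives of $r$ are bounded by $C$ where $r\ge1$. Where $r\le1$, the functions $\pi(r)$ and $\chi(r/8)$ are constant. The first two derivatives of $x^\flat$ are bounded by $C$ as well. The remaining claims follow from Proposition 5.1 (ii) and the chain rule, since $T^{-1/2}/a\le G_0$ for large $n$. □

**Theorem 5.3.** *Let $n$ be large and $1\le i_0\le N$. Apply to (5.3) a method with fewer than $i_0T$ rounds and at most $n$ calls per round. With probability at least $9/10$, its output $\hat x$ satisfies $|\langle e_l,\hat x^\flat\rangle|\le a$ for all $l\ge i_0$.*

**Proof.** Number the rounds lexicographically by pairs $(i,j)$ with $1\le i\le i_0$ and $0\le j<T$. Regard $(\hat x,0)$ as a call in the last of them.

Define $F^{i,j}$ by three changes in (5.3). Replace $s_l$ by $0$ for $l\ge i$, leaving $\|x\|$ unchanged. Replace the $i$-th term $\Gamma$ by $\Gamma^j$. Omit the later terms $\Gamma$. Consider the fictitious run in which round $(i,j)$ is answered according to $F^{i,j}$.

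In this run, the calls of round $(i,j)$ are determined by the randomness of the method, by $e_1,\dots,e_{i-1}$, by the vectors of the groups before $i$, and by the vectors of group $i$ with level less than $j$. Conditionally on these data, each other vector is uniform on the unit sphere of the corresponding orthogonal complement. For large $n$ this complement has at least half the full dimension.

A uniform unit vector $e$ in dimension $k$ satisfies $\mathbb P(|\langle e,v\rangle|>t\|v\|)\le2\exp(-kt^2/2)$, and there are at most $n^4$ pairs of a call and a vector. So with probability at least $9/10$, every call $(x,w)$ of every round $(i,j)$ satisfies

$$|\langle e_l,x^\flat\rangle|\le\nu\operatorname{dist}\big(x^\flat,\operatorname{span}\{e_1,\dots,e_{i-1}\}\big)\quad(l\ge i),\qquad\nu=C\sqrt{\log n/n}, \tag{5.6}$$

and the coordinates of $w$ along the vectors not conditioned on have modulus at most $C\sqrt{\log n/m}$. By (5.2) and $m\ge n^{3/2}$, the last number is less than $\rho/4$ for large $n$.

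We claim that on this event $F=F^{i,j}$ near each such call. All functions below are evaluated at $x^\flat$. By (5.6), $|s_l|\le2R\nu<a$ for $l\ge i$. Hence, locally, $q(s_l)=0$ for $l\ge i$, $h_l=b_l=0$ for $l>i$, and $\Phi(s)-h_i=\Phi(s_{<i})$. Replacing $s_i,\dots,s_N$ by zero thus affects only the first argument $\zeta$ of the $i$-th term $\Gamma$.

This argument vanishes if $r\ge16$. Otherwise the distance in (5.6) is at most $r<16$, because $t_1\le\sum_{l<i}s_l^2$. Then

$$|\zeta|\le\tfrac12G_0|s_i|\le8G_0\nu<\tau/2,$$

provided $c_1$ is small. By Proposition 5.1 (iii), the $i$-th term locally equals $\Gamma^j$ and the later terms vanish. This proves the claim.

By induction over the rounds, the real and the fictitious runs coincide on this event. Now (5.6) gives the assertion. □

**Corollary 5.4.** *Let $n$ be large and $m\ge n^{3/2}$. Consider a method with fewer than $c\sqrt{n/\log n}$ rounds of at most $n$ calls, whose output $\hat x$ lies in the unit ball. There is a game satisfying Assumption 2.1 with absolute constants such that $f(x)=\langle e,x\rangle$ on the unit ball, with $\|e\|=1$, and $f(\hat x)\ge-1/2$ with probability at least $9/10$.*

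**Proof.** Take $N=1$, $\Phi(s)=s$, $G_0=1$ and $R=4$. On the unit ball $r\le1$, so $f=s_1$ by (5.4). Apply Theorem 5.3 and fix a realization of the orthonormal systems by averaging. □

## 6. Lower estimates and optimality of the regularization

We now need a long chain without early stationary points. The length obtained below has the order of the lower estimate in [11], and no novelty is claimed for this order. We give a direct construction because Section 5 requires a smooth chain. It uses the play operator of hysteresis theory [14], [3].

**Proposition 6.1.** *Let $1\le K\le M$ be integers with $M$ divisible by $16$, and let $N=(K+1)M$. There is a chain $\Phi$ on $\mathbb R^N$, of some width $a_0>0$, with*

$$\|\nabla\Phi\|\le1,\qquad\Phi(0)=0,\qquad\Phi\ge-C_5K/\sqrt M,$$

*and with the following property. If the last $M$ coordinates of $s$ have modulus at most $a_0$, then there is $d$ with $\|d\|\le1$, $\langle d,s\rangle\le CN$ and*

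$$\langle\nabla\Phi(s'),d\rangle\le-c_5/\sqrt M\qquad\text{for }\|s'-s\|\le1 .$$

*The constants $c_5,C_5$ are absolute.*

**Proof.** Let $0<A\le1/(2M)$ be small. Let $\vartheta$ be an odd $C^\infty$ function with $0\le\vartheta'\le1$, with $\vartheta(t)=t$ for $|t|\le A$, and with $\vartheta'(t)=0$ for $|t|\ge2A$. On $\mathbb R^M$ define

$$S_{M+1}=0,\qquad S_j=S_{j+1}+\vartheta(s_j-S_{j+1}),\qquad S=S_1 .$$

Then $|S_j|\le2AM$. With $\vartheta'_j=\vartheta'(s_j-S_{j+1})$ we have

$$\partial_jS=\vartheta_j'\prod_{l<j}(1-\vartheta'_l)\ge0,\qquad\sum_j\partial_jS=1-\prod_j(1-\vartheta_j')\le1 .$$

At every point,

$$\sum_j\partial_jS=1\qquad\text{or}\qquad\#\{j:|s_j|\ge A/4\}\ge M/5. \tag{6.1}$$

Indeed, if the sum is less than $1$, then $|s_j-S_{j+1}|>A$ for all $j$. So each step moves towards $s_j$, without passing it, by an amount between $A$ and $2A$. Thus $|S_j|\le|S_{j+1}|-A/2$ if $|s_j|<A/4$, and $|S_j|\le|S_{j+1}|+2A$ otherwise. Summation gives (6.1).

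For $k=1,\dots,16K+1$ let $I_k=(k-1)M/16+\{1,\dots,M\}$, and let $S^k$ be $S$ applied to the coordinates in $I_k$. Each index lies in at most $16$ of these sets. Choose $C^\infty$ functions as follows.

- $\sigma$ has values in $[0,1]$, vanishes on $(-\infty,\frac14]$, and equals $1$ on $[1,\infty)$.
- $\psi_k$ has values in $[0,1]$, equals $1$ on $[\frac1{16},\frac18]$, and vanishes on $[\frac17,\infty)$. Moreover $\psi_1=1$ on $(-\infty,\frac18]$, while $\psi_2=\psi_3=\cdots$ vanishes on $(-\infty,0]$.
- $\phi$ vanishes on $[-A/8,A/8]$ and satisfies $0\le\phi'\le1$. Moreover $\phi'(t)=1$ if $t\le1$ and $|t|\ge A/4$, and $\phi'(t)=0$ if $t\ge2$.

Put

$$u_k=\frac1M\sum_{j\in I_k}\sigma(s_j),\qquad\alpha_k=\frac{\psi_k(u_k)}{\big(1+\sum_l\psi_l(u_l)^2\big)^{1/2}},\qquad\Psi=-\frac1M\sum_{j=1}^N\phi(s_j)-\sum_k\alpha_kS^k .$$

The vector $\alpha$ has norm at most $1$ and is $C/\sqrt M$-Lipschitz in $s$.

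*The chain property.* Suppose $|s_j|\le A/8$ for $j\ge i$. These coordinates contribute nothing through $\phi$ or $\sigma$. If $I_k$ begins after $i$, then $\alpha_k=0$. If $i\in I_k$, the recursion for $S^k$ returns the value $s_j$ at each position $j\ge i$, so $S^k$ depends only on $s_{\le i}$. Hence $\Psi$ is a chain of width $A/8$.

*Bounds.* Put $\gamma_j=\phi'(s_j)/M+\sum_k\alpha_k\partial_jS^k\ge0$. Then $\|\gamma\|\le\sqrt2+4$, and for small $A$,

$$\|\nabla\Psi+\gamma\|\le CAM\le\frac1{640\sqrt M}.$$

So $\|\nabla\Psi\|\le7$. Also $\Psi(0)=0$ and $\Psi\ge-CK$.

If $\alpha_k>0$, then at most $M/7$ coordinates in $I_k$ exceed $1$. Since $\frac15-\frac17>\frac1{20}$, either alternative in (6.1) gives

$$\sum_{j\in I_k}\gamma_j\ge\alpha_k/20. \tag{6.2}$$

*The descent direction.* Let the last $M$ coordinates of $s$ have modulus at most $A/8$. Then the last $u_k$ is zero. Since $|u_{k+1}-u_k|\le1/16$, the first $k$ with $u_k\le1/8$ has $\psi_k(u_k)=1$. Hence $\|\alpha(s)\|^2\ge1/2$. Consequently $\langle\alpha(s),\alpha(s')\rangle\ge1/4$ whenever $\|s'-s\|\le\lambda:=c\sqrt M$, with a small $c\le1$.

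The vector $d=(4\sqrt M)^{-1}\sum_k\alpha_k(s)\mathbf 1_{I_k}$ is non-negative and has norm at most $1$. By (6.2),

$$\langle\gamma(s'),d\rangle\ge\frac1{320\sqrt M}\qquad\text{for }\|s'-s\|\le\lambda .$$

We have $\gamma_j(s')=0$ if $s'_j\ge2$. So this inequality survives if we set $d_j=0$ whenever $s_j>2+\sqrt M$. After this change, $\langle d,s\rangle\le3N$. The function $\Phi(s)=\Psi(\lambda s)/(7\lambda)$ has all the stated properties. □

**Theorem 6.2.** *Let the positive numbers $G,L,D,\Delta,\delta,\eta$ satisfy (1.4). There are $H_0$ and $n_0$, depending only on these numbers, with the following property. Let $H\ge H_0$, $n\ge n_0$ and $m\ge n^{3/2}$, and let $\mathcal Y,\mathcal Z$ be the balls of radius $D$. Then every successful method with at most $n$ calls per round needs at least*

$$c\,\frac{\Delta\,G\,LD^2}{\delta^2\eta^3}\sqrt{\frac n{\log n}} \tag{6.3}$$

*rounds. This remains true if only games are admitted for which $F$ and $f$ are $C^\infty$ and $\nabla f$ is $H$-Lipschitz.*

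**Proof.** Both (1.4) and (6.3) are invariant under rescaling of $x$, $w$ and $F$. We may therefore assume $\delta=1$, $D=C_1$ and $L=C_2$.

Put $G_0=G/C_4$. Let $M$ be the largest multiple of $16$ with $c_5G_0/\sqrt M\ge3\eta$. Let $K\le M$ be the largest integer with $C_5KG_0/\sqrt M\le\Delta/2$. For small $c_*$, condition (1.4) gives

$$G_0\ge8\eta,\qquad M\ge c\,(G/\eta)^2,\qquad K\ge\max\{1,c\Delta/\eta\}.$$

Use (5.3) with $G_0$ times the chain of Proposition 6.1. Here $a$ is small and $R$ is large, both independent of $n$. By Proposition 5.2, $f(0)-\inf f\le\Delta/2+2aG_0\le\Delta$. So Assumption 2.1 holds. Moreover, $f$ is $C^\infty$ and its Hessian is bounded independently of $n$.

Let $x$ satisfy $|\langle e_l,x^\flat\rangle|\le a$ for all $l>KM$. We show that $x$ is not $(1,\eta)$-stationary, by finding $v$ with $\|v\|\le1$ and $\langle\nabla f,v\rangle\le-2\eta$ on the unit ball about $x$.

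*Case 1: $\|x\|\ge R/2+1$.* Take $v=-x/\|x\|$. On the ball, the derivative of $\Omega$ along $v$ is at most $-C_3G_0(1-4/R)$. Since $f_0(x^\flat)$ is $(C_3-1)G_0$-Lipschitz, $\langle\nabla f,v\rangle\le-G_0/2$ for large $R$.

In the other two cases $\|x\|<R/2+1$, so $f=f_0+\Omega$ on the ball.

*Case 2: $\|x_\perp\|\ge4$.* Take $v=-x_\perp/\|x_\perp\|$. Along $v$ the coordinates $s$ are constant and $\Omega$ does not increase. By (5.5), $r\ge3$ on the ball and

$$\langle\nabla r,v\rangle\le-\frac{\|x_\perp\|-1}{\|x_\perp\|+2}\le-\frac12 .$$

The partial derivative of (5.4) with respect to $r$ is at least $G_0-CaG_0\ge G_0/2$. So $\langle\nabla f,v\rangle\le-G_0/4$.

*Case 3: $\|x_\perp\|<4$.* Then $r\le6$ on the ball, and the middle term of (5.4) vanishes. Take $v=\sum d_ie_i$, with $d$ from Proposition 6.1. The chain contributes at most $-3\eta$ to $\langle\nabla f,v\rangle$. By (5.5), the term $G_0\pi(r)$ contributes at most $CG_0a\sqrt N$. Since $\langle d,s\rangle\le CN$, the term $\Omega$ contributes at most $CG_0N/R$. For small $a$ and large $R$, the sum is at most $-2\eta$.

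By Theorem 5.3 with $i_0=KM$, a method with fewer than $KMT$ rounds returns such a point $x$ with probability at least $9/10$. By averaging, this also holds for some fixed choice of the orthonormal systems. Finally, by (5.2),

$$KMT\ge c\,\Delta G\eta^{-3}\sqrt{n/\log n}.\qquad\square$$

**Corollary 6.3.** *Fix constants satisfying (1.4) and $H\ge H_0$. For all sufficiently large $n$ and all $m\ge n^{3/2}$, the method of Theorem 3.1 uses the least possible number of rounds, up to a factor $\log n$, among successful methods with at most $n$ calls per round.*

**Proof.** For large $n$, the quotient of (3.1) and (6.3) is at most $C\sqrt{\log n}\,\log(2+HD/\eta)\le\log n$. □

**Corollary 6.4.** *There is an absolute constant $\eta_0>0$ with the following property. Let $G=L=H=D=\Delta=1$, and fix $\delta\le1$ and $\eta\le\eta_0$. Let $\mathcal C$ be the least number of calls of a successful method, in the worst case over the admissible sets $\mathcal Y,\mathcal Z$. If $d=\min\{\dim\mathbf X,\dim\mathbf Y,\dim\mathbf Z\}$ is large, then*

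$$c\,d^{1/3}(\log d)^{-1/2}\le\mathcal C\le C(\delta,\eta)\,d^3\log d .$$

**Proof.** The upper estimate follows from Theorem 3.1 if $d=n$, and from Theorem 4.2 if $d=m$.

For the lower estimate, fix any constants satisfying (1.4) with $D=\delta=1$. Apply Theorem 6.2 with $\lfloor d^{2/3}\rfloor$ parameters, and let $F$ be independent of the remaining coordinates of $x$. Dividing $F$ by an absolute constant makes $G,L,H,\Delta\le1$ and determines $\eta_0$. Smaller values of $\delta$ and $\eta$ only make the problem harder. □

**Remark 6.5.** Two questions are not settled here. Theorems 3.1 and 6.2 determine the number of rounds up to logarithms, but they leave an additional factor $G/\eta$ open in the total number of calls. The exponents $1/3$ and $3$ in Corollary 6.4 are not claimed to be sharp.
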